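\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\Fetch}{\textsc{Fetch}}
\newcommand{\Flood}{\textsc{Flood}}

\title{Synchronizing Randomly Drifting Clocks\\ in Highly Dynamic Networks:\\ A Logarithmic Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study external clock synchronization among $n$ sensors, one of which has the correct time. The other clocks drift as independent random walks, and measurements have independent zero-mean errors. An oblivious adversary changes the network in every round. It must only ensure that the observations made in each block of $B$ rounds contain a directed path from every sensor to the source. Forwarding the source's time then gives variance $O(n)$, for fixed $B$ and fixed noise levels.

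We prove that the optimal worst-case variance is $\Theta(\log n)$. The upper bound holds at every sensor and at all times. It uses identities and unrestricted messages, but no knowledge of the meeting pattern. The lower bound assumes smooth noise with finite Fisher information. For Gaussian noise the two bounds match, up to an absolute constant, in $n$, $B$ and both noise levels.

We then consider short messages. Suppose that links are two-way and the network is connected in every round. If sensors have identities, share random bits, and are told the current graph, a weighted-average algorithm attains variance $O(\log n)$ with messages of $O(\log n)$ numbers (with high probability). It needs no information about future graphs. For anonymous sensors that are told nothing about the topology, messages of this size give variance $O(\sqrt n\log^2 n)$, and $O(n^{2/3})$ in the general one-way model.
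\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Feinerman and Korman \cite{FK} asked how accurately simple sensors can keep time when their measurements are noisy and an adversary decides who meets whom. They bounded the optimal variance through Fisher information, and showed that weighted averaging is competitive with it. Their analysis has two assumptions: clocks do not drift, and two sensors that meet have disjoint histories. The second allows each sensor at most $n-1$ observations in its lifetime.

A network that must keep time indefinitely satisfies neither assumption. Drift keeps destroying information, so sensors must keep meeting, and their histories overlap. This paper removes both assumptions and asks how the error of such a network grows with its size.

The familiar answers are polynomial. With worst-case delays, the skew in a network of diameter $D$ is $\Omega(D)$ \cite{BW}. The logarithmic bounds of gradient synchronization, including those for dynamic networks, concern neighboring clocks \cite{KLLO,Lenzen}. With random delays, PulseSync \cite{LSW} obtains skew of order roughly $\sqrt D$ from a bounded history of measurements, so its variance is linear on a path. For clocks that drift as random walks, spatially invariant local averaging with bounded gains has variance $\Omega(n)$ on a ring \cite{BJMP}. One more state variable per node does not change this \cite{TMSB}. Gains tailored to a fixed path give smaller powers of $n$ \cite{LFJ}.

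Centralized estimation is better understood. The variance of the least-squares estimate is an effective resistance \cite{KEPS,GK,BH}. Changing quantities can be treated by taking one copy of the network per time step \cite{BRH}, and the Kalman filter for a fixed measurement graph is analyzed in \cite{MR}. For a fixed path, the resulting space-time network is a piece of the square lattice, whose resistance is logarithmic.

That calculation uses the same links in every round. In the dynamic networks of Kuhn, Lynch and Oshman \cite{KLO}, no link need survive for two rounds. We show that the logarithm nevertheless persists under every such pattern, and even under one-way observations. We are not aware of an earlier $o(n)$ bound on the variance for adversarial patterns of this kind.

\subsection{Our contribution}

Let $\sigma^2$ be the variance of the drift in one round, and $\nu^2$ the variance of a measurement error. A meeting pattern is \emph{$B$-rooted} if the observations of each block of $B$ rounds contain a directed path from every sensor to the source. Put
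\[
\Gamma=\max\{B\sigma^2,\ \sqrt B\,\sigma\nu\}.
\]
All results refer to the model of Section~\ref{sec:model}, in which noise variables are independent and the pattern is fixed in advance. Constants hidden in the theorems are absolute.

\paragraph{Bounds on optimal performance.}
We begin with a lower bound, which adapts the lattice calculation above. As in \cite{FK}, it involves the \emph{Fisher-tightness} $\Delta_0$ of the noise distributions, which equals $1$ for Gaussians.

\begin{theorem}\label{thm:lower}
Let $n\ge3$ and $B\ge1$, and let the noise be smooth. There are a $B$-rooted one-way pattern and a sensor whose mean square error, under any algorithm, is at least $\Gamma\ln n/(27\Delta_0)$ at all sufficiently late rounds divisible by $B$. If $B=1$ and $\sigma\le\nu$, the same holds on a fixed two-way path.
\end{theorem}

Our first main result says that the adversary can do no better than this.

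\begin{theorem}\label{thm:opt}
Suppose that sensors have identities, know $\sigma$ and $\nu$, and have unrestricted memory and messages. There is a deterministic algorithm such that, on every $B$-rooted pattern, every sensor at every round is unbiased and has variance at most $24\,\Gamma(\log_2n+2)$. The algorithm is not given $n$, $B$ or the pattern.
\end{theorem}

\begin{corollary}
For Gaussian noise and $n\ge3$, the optimal worst-case mean square error over $B$-rooted one-way patterns is $\Theta(\Gamma\log n)$.
\end{corollary}

\paragraph{An optimal weighted-average algorithm.}
Our second main result attains the same variance by copying and averaging a few clock values. A \emph{word} is a real number or a label of $O(\log n)$ bits.

\begin{theorem}\label{thm:fetch}
Consider two-way patterns that are connected in every round, so that $B=1$. Suppose that sensors have identities, know $n,\sigma,\nu$, share a random string, and are told the current graph at the start of each round. There is a weighted-average algorithm under which every sensor at every round is unbiased and has variance $O(\Gamma\log n)$. In any given round, with probability at least $1-1/n$, all messages have $O(\log n)$ words and every sensor stores $O(\lceil\nu/\sigma\rceil\log n)$ words.
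\end{theorem}

Degrees are unrestricted, future graphs are unknown, and measured values travel at most three hops per round. By Theorem~\ref{thm:lower}, the worst-case variance is optimal up to a factor $O(\Delta_0)$ when $\sigma\le\nu$.

\paragraph{Anonymous sensors.}
With short messages and no information about the topology we do not reach the logarithm. We do improve on the linear bound by a polynomial factor.

\begin{theorem}\label{thm:flood}
Suppose that sensors are anonymous, have private coins, and know $n$ and $B$. There are unbiased weighted-average algorithms, with $O(\log n)$ words of memory and per message, whose variance at every sensor and round is
\begin{enumerate}
\item $O\big((\sigma^2+\nu^2)\,B\,n^{2/3}\big)$ on every $B$-rooted one-way pattern;
\item $O\big((\sigma^2+\nu^2)\sqrt n\,\log^2n\big)$ on every two-way pattern that is connected in every round.
\end{enumerate}
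\end{theorem}

\section{Preliminaries}

\subsection{The Model}\label{sec:model}

There are $n\ge2$ sensors. One is the \emph{source} $s$, and $U$ is the set of the others.

\paragraph{Local clocks.}
Let $h_a(t)$ be the deviation of the hardware clock of sensor $a$ from the global time at round $t$. We have $h_s(t)=0$. For $a\in U$,
\[
h_a(0)=0,\qquad h_a(t)=h_a(t-1)+\xi_a(t).
\]
Thus the clocks start out correct, and the task is to keep them accurate forever.

\paragraph{Rounds and opinions.}
In each round the clocks drift, then sensors communicate, and then each sensor $a$ chooses a correction $u_a(t)$. The corrected clock is its \emph{opinion}, whose error is $X_a(t)=h_a(t)+u_a(t)$. Sensors know the round number. As in \cite{FK}, rounds only order the events and do not reveal the time: all information about $h$ comes from the measurements below. Expectations are over the noise and the coins of the algorithm.

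\paragraph{Communication.}
A \emph{meeting pattern} is a sequence of graphs $G_1,G_2,\dots$ on the sensors, chosen before the execution. In a \emph{one-way} pattern, an arc $(a,b)$ of $G_t$ means that $a$ observes $b$. Sensor $a$ then obtains the measurement
\[
\tilde d_{ab}(t)=h_b(t)-h_a(t)+\eta_{ab}(t),
\]
together with a noiseless message that depends on the state of $b$ at the end of round $t-1$. This includes the communication model of \cite{FK}, where out-degrees are at most one.

In a \emph{two-way} pattern the graphs are undirected. Each edge yields one measurement, known to both endpoints, so $\tilde d_{ba}=-\tilde d_{ab}$. Neighbors may then exchange messages three times within the round.

The increments $\xi$ have a common distribution with mean zero and variance $\sigma^2>0$. The errors $\eta$ have a common distribution with mean zero and variance $\nu^2>0$. All increments and the errors of distinct measurements are independent.

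\paragraph{Connectivity.}
The $i$th \emph{block} consists of rounds $(i-1)B+1,\dots,iB$. A pattern is \emph{$B$-rooted} if, in the union of the graphs of each block, every sensor has a directed path to $s$. The arcs of the path may occur in any temporal order.

\subsection{Fisher information and the space-time network}

A density $p$ is \emph{smooth} if it is positive, continuously differentiable, and has finite Fisher information $\int(p')^2/p$. For smooth noise with Fisher informations $J_\xi$ and $J_\eta$, let $\Delta_0=\max\{\sigma^2J_\xi,\nu^2J_\eta\}$. Smoothness is needed only for the lower bound.

Fix $a\in U$, a round $t$, and a set $F$ of observations made by round $t$. The \emph{space-time network} has a vertex $(b,r)$ for each sensor $b$ and each $0\le r\le t$. All vertices $(s,r)$ and $(b,0)$ are identified as the \emph{ground}. There are two kinds of edges.
\begin{itemize}
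\item A \emph{clock edge}, of resistance $\sigma^2$, goes from $(b,r)$ to $(b,r-1)$, for $b\in U$ and $r\ge1$.
\item A \emph{link}, of resistance $\nu^2$, goes from $(b,r)$ to $(c,r)$ if $F$ contains an observation of $c$ by $b$ in round $r$.
\end{itemize}
Write $\varrho_e$ for the resistance of $e$, and $\nabla_e\phi$ for the value of $\phi$ at its tail minus the value at its head. A \emph{potential} is a function $\phi$ on the vertices that vanishes at the ground. Its energy is $\cE(\phi)=\sum_e(\nabla_e\phi)^2/\varrho_e$. By Dirichlet's principle, the effective resistance between $(a,t)$ and the ground is
\[
\cR_F=\max_{\phi\ne0}\ \phi(a,t)^2/\cE(\phi).
\]
In particular, enlarging $F$ does not increase $\cR_F$. By Thomson's principle, $\cR_F$ is also the minimum of $\sum_e\varrho_ef_e^2$ over signed unit flows $f$ from $(a,t)$ to the ground \cite[Chapter 2]{LP}.

The next lemma combines the resistance formula of \cite{KEPS,GK,BH} with the Cram\'er--Rao argument. For completeness it is proved in Appendix~\ref{app:res}.

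\begin{lemma}\label{lem:res}
Some linear function of the measurements in $F$ is a correction with $\E X_a(t)=0$ and $\var(X_a(t))=\cR_F$. If the noise is smooth, every correction that depends only on these measurements and on independent coins has $\E X_a(t)^2\ge\cR_F/\Delta_0$.
\end{lemma}

\subsection{Weighted-average algorithms}\label{sec:cascade}

A sensor $a$ stores a \emph{clock} as an offset $u$ from its hardware clock. The error of this clock is $h_a+u$. To \emph{copy} a clock from $b$, sensor $a$ adds $\tilde d_{ab}$ to the offset sent by $b$. This adds $\eta_{ab}$ to the error. A \emph{weighted-average algorithm} only copies clocks and takes convex combinations of them, and its choices do not depend on measured values. Memory means the state kept between rounds. The round number, and the current graph and shared string when available, are read-only inputs.

\paragraph{Cascades.}
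Both of our algorithms have levels $0,\dots,J$, which run in parallel. Level $j$ divides time into consecutive \emph{phases} of $T_j$ rounds. Each phase uses fresh coins, and turns one \emph{input} clock per sensor into one \emph{output} clock per sensor. The input of a phase is the latest output of level $j+1$; level $J$ uses that of level $0$. When phase boundaries coincide, outputs are written before inputs are read. The opinion is the latest output of level $0$. All offsets start at $0$, and the inputs and outputs of the source are always exact.

\paragraph{Weight vectors.}
Fix $a\in U$ and $t$, and follow the opinion backwards in time. It has been stored for fewer than $T_0$ rounds. Before that, it was computed by a phase of level $0$, from outputs of level $1$ that had been stored for fewer than $T_1$ rounds, and so on. Call a storage period together with the phase that precedes it a \emph{stage}. The stages have levels $0,1,\dots,J,0,1,\dots$ and partition the rounds $1,\dots,t$. A stage of level $j$ has fewer than $2T_j$ rounds. The last stage reached may consist of storage only.

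Given the coins, for each $r\le t$ the error $X_a(t)$ is a nonnegative combination of the errors of clocks at time $r$, plus noise from later rounds. Adding the coefficients at each sensor of $U$ gives the \emph{weight vector} $\mu$ at time $r$. We write $|\mu|$ for the sum of its entries and $\|\mu\|$ for its Euclidean norm. The mass $|\mu|$ starts at $1$ and cannot increase as we go back. The weight vector at the end of a phase is independent of the coins of that phase.

Going back to time $0$ gives $X_a(t)=\sum_{r\le t}Z_r$, where, given the coins, $Z_r$ is a linear form in the noise of round $r$. Therefore
\begin{equation}\label{eq:sum}
\E X_a(t)=0,\qquad \var(X_a(t))=\sum_{r\le t}\E Z_r^2 .
\end{equation}

\section{Technical difficulties}

An estimate whose weight is spread evenly over $k$ clocks gains variance $\sigma^2/k$ from one round of drift. The source may be $n$ rounds away. To obtain a logarithm, we therefore want the weight to be spread over about $k$ sensors when we look $k$ rounds into the past, simultaneously for all $k\le n$.

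Connectivity implies that a sensor hears from $k$ others within $k$ blocks. This alone is not enough, since their readings may all have passed along one route and so share most of their noise. We need an isoperimetric inequality for subsets of the space-time network. Moreover, it may count only those measurements that have reached the sensor.

Short messages add a second difficulty. Averaging with neighbors can take $k^2$ rounds to spread weight over $k$ sensors. Flooding takes $k$ rounds, but it concentrates the weight on few routes. Disjoint routes cannot be planned, because future graphs are unknown.

Our solution simulates about $k$ fictitious particles per sensor. They are shifted along paths in such a way that a typical sensor receives a new particle in most rounds. Particles are never duplicated, so those received by one sensor have followed essentially disjoint routes, whatever the adversary did. Only a random $1/k$ fraction of the particles carry a clock. The oblivious adversary cannot tell which ones do.

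\section{The optimal variance}

Throughout this section, let $m=\max\{1,\nu/(\sqrt B\sigma)\}$. Then $\Gamma=mB\sigma^2$ and $\nu^2\le m\Gamma$, with equality when $\nu\ge\sqrt B\sigma$.

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Number the sensors $1,\dots,n$, with $s=n$. In each round divisible by $B$, every sensor $j<n$ observes $j+1$. Let $t\ge Bmn$ be divisible by $B$. The state of sensor $1$ at time $t$ can depend on the observation made by $j$ in round $t-iB$ only if $j\le i+1$. Let $F$ consist of these observations.

Put $z_i=2+i/m$ and define
\[
\phi(j,t-iB)=\max\big\{0,\ \ln n-\ln\max\{j,z_i\}\big\},
\]
interpolating linearly in time within each block. This is a potential, and $\phi(1,t)=\ln(n/2)\ge(\ln n)/3$.

Between times $t-(i+1)B$ and $t-iB$, the potential changes only if $z_i<n$. It then changes at no more than $2z_i$ sensors, by at most $1/(mz_i)$ at each. The energy of the clock edges is thus at most
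\[
\frac{2}{m^2B\sigma^2}\sum_{i:\,z_i<n}\frac1{z_i}\le\frac{2\ln n}{mB\sigma^2}=\frac{2\ln n}{\Gamma}.
\]
If $\nu<\sqrt B\sigma$, then $m=1$ and every link of $F$ has $j+1\le z_i$. The links then have no energy.

Otherwise we count all links, whether or not they belong to $F$. The potential differs between $j$ and $j+1$ only if $i<m(j-1)$, and then by at most $1/j$. The energy of the links is at most
\[
\frac1{\nu^2}\sum_{j=2}^{n-1}\frac{mj}{j^2}\le\frac{m\ln n}{\nu^2}=\frac{\ln n}{\Gamma}.
\]
In both cases $\cE(\phi)\le3\ln n/\Gamma$, so $\cR_F\ge\Gamma\ln n/27$ and Lemma~\ref{lem:res} applies. The second case counted all links, so it also covers the two-way path.
\end{proof}

\subsection{An isoperimetric inequality}

In the algorithm of Theorem~\ref{thm:opt}, sensors forward all measurements they know, labeled by their endpoints and round. Each sensor applies the linear correction of Lemma~\ref{lem:res} to the measurements it knows.

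Fix a $B$-rooted pattern, $a\in U$ and $t$. We define the \emph{heard} vertices recursively. The vertex $(a,t)$ is heard. If $(b,r)$ is heard, then so is $(b,r-1)$, and so is $(c,r-1)$ for every $c$ that $b$ observes in round $r$. At time $t$, sensor $a$ knows every observation made at a heard vertex.

In each block choose a spanning tree directed towards $s$. For each $b\in U$, \emph{select} one observation in the block in which $b$ observes its parent. Let $F$ be the set of selected observations made at heard vertices. It suffices to bound $\cR_F$.

Let $\phi$ be a potential with $\phi(a,t)=1$. For $0<\theta<1$, let $A_\theta$ be the set of vertices reachable from $(a,t)$ by directed paths on which $\phi>\theta$. These sets are nested and exclude the ground. An edge \emph{leaves} $A_\theta$ if its tail is in the set and its head is not. Let $w(\theta)$ and $\ell(\theta)$ count the clock edges and the links that leave $A_\theta$.

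\begin{lemma}\label{lem:iso}
The set $A_\theta$ meets at most $w(\theta)$ sensors and at most $3(w(\theta)+\ell(\theta))$ blocks.
\end{lemma}

\begin{proof}
Omit $\theta$ from the notation. A \emph{run} is a maximal set of consecutive vertices of one sensor that lie in $A$. Exactly one clock edge leaves $A$ from each run, at its earliest vertex. Hence there are $w\ge1$ runs, which proves the first assertion.

If $(b,r)\in A$, then $(b,r-1)$ is heard. This follows by induction along a directed path from $(a,t)$, since links start only at heard vertices.

Consider a block that meets $A$ and does not contain round $t$. Let $r^*$ be its last round, and let $S$ be the set of sensors $b$ with both $(b,r^*+1)$ and $(b,r^*)$ in $A$. A directed path enters the block through a clock edge, so $S$ is nonempty. Since $s\notin S$, some $b\in S$ has a parent $c\notin S$ in the tree of this block. Let $r$ be the round of the selected observation of $b$. The vertex $(b,r)$ is heard, so this observation is in $F$. There are three cases.
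\begin{itemize}
\item If $(b,r)\notin A$, a run of $b$ has its earliest vertex in the block.
\item If $(b,r)\in A$ and $(c,r)\notin A$, a link of the block leaves $A$.
\item If $(c,r)\in A$, the run containing it has its latest vertex in the block, because $c\notin S$.
\end{itemize}
These cases occur in at most $w$, $\ell$ and $w$ blocks, respectively. So $A$ meets at most $1+2w+\ell\le3(w+\ell)$ blocks.
\end{proof}

\subsection{From isoperimetry to variance}

Lemma~\ref{lem:iso} bounds both side lengths of $A_\theta$ by its boundary, as in the plane. We now sum over scales, in the manner of the resistance bound of Benjamini and Kozma \cite{BK}.

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Give weight $\kappa_e=m$ to clock edges and $\kappa_e=1$ to links. The edges leaving $A_\theta$ have total weight $\beta(\theta)=mw(\theta)+\ell(\theta)\ge m$. For $j\ge0$, let
\[
I_j=\{\theta\in(0,1):2^jm\le\beta(\theta)<2^{j+1}m\},
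\]
and let $\delta_j$ be its measure. Then $\sum_j\delta_j=1$.

Let $d_{e,j}$ be the measure of the set of $\theta\in I_j$ for which $e$ leaves $A_\theta$. Such a $\theta$ lies between the values of $\phi$ at the endpoints of $e$, so $\sum_jd_{e,j}\le|\nabla_e\phi|$. With $\cE_j=\sum_ed_{e,j}^2/\varrho_e$, we get
\[
\sum_j\cE_j\le\cE(\phi),\qquad \sum_e\kappa_ed_{e,j}=\int_{I_j}\beta(\theta)\,d\theta\ge2^jm\delta_j .
\]

Suppose $I_j$ is nonempty. Take the largest of the finitely many sets $A_\theta$ with $\theta\in I_j$, and let $E_j$ be the set of edges whose tails lie in it. Every edge with $d_{e,j}>0$ belongs to $E_j$. By Lemma~\ref{lem:iso}, this largest set meets at most $\min\{n,2^{j+1}\}$ sensors and at most $3\cdot2^{j+1}m$ blocks. One sensor in one block is the tail of at most $B$ clock edges and one link. These contribute at most $Bm^2\sigma^2+\nu^2\le2m\Gamma$ to $\sum_e\kappa_e^2\varrho_e$. Hence
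\[
\sum_{e\in E_j}\kappa_e^2\varrho_e\le24\cdot4^jm^2\,\Gamma c_j,\qquad\text{where } c_j=\min\{1,n/2^{j+1}\}.
\]
The Cauchy--Schwarz inequality gives $\delta_j^2\le24\,\Gamma c_j\cE_j$. Applying it once more,
\[
1=\Big(\sum_j\delta_j\Big)^2\le24\,\Gamma\Big(\sum_jc_j\Big)\cE(\phi)\le24\,\Gamma(\log_2n+2)\,\cE(\phi).
\]
Thus $\cR_F\le24\,\Gamma(\log_2n+2)$, and Lemma~\ref{lem:res} completes the proof.
\end{proof}

\section{An optimal weighted-average algorithm}

This section proves Theorem~\ref{thm:fetch}. We first turn each graph into a line, using the classical ordering of Sekanina \cite{Sekanina}. The proof is in Appendix~\ref{app:line}.

\begin{lemma}\label{lem:line}
The sensors of a connected two-way graph can be ordered as $s=v_0,v_1,\dots,v_{n-1}$ so that, within one round, every $v_i$ with $i\ge1$ can copy clocks from $v_{i-1}$. Each direction of each edge serves at most one such pair. The errors $\zeta_{v_i}$ added by these copies have mean zero and satisfy $\var(\sum_yf_y\zeta_y)\le6\nu^2\|f\|^2$ for every $f\in\mathbb R^U$.
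\end{lemma}

In every round, all sensors compute the same order from the current graph by a fixed rule.

\subsection{Fetching a clock}

Procedure $\Fetch(k)$ lasts $10k$ rounds. It has $10k$ \emph{lanes}. Each sensor of $U$ is assigned a uniformly random lane, called its \emph{color}, for the whole procedure. Initially, each sensor of $U$ holds one \emph{particle} in every lane, carrying its input clock. All random choices are independent and are read from the shared string.

\medskip
\noindent\fbox{\parbox{0.96\textwidth}{
\textbf{One round of $\Fetch(k)$ in lane $c$}, with current order $v_0,\dots,v_{n-1}$.
\begin{enumerate}
\item Choose a uniform residue modulo $k$. The \emph{emitters} are $v_0$ and all $v_e$ whose index has this residue.
\item A sensor $v_i$ of color $c$ is \emph{served} if no $v_{i'}$ with $i-k<i'<i$ has color $c$.
\item For each served $v_i$, let $v_e$ be the last emitter strictly before it. Simultaneously, $v_e$ creates a particle from its input clock and passes it to $v_{e+1}$, and each of $v_{e+1},\dots,v_{i-1}$ passes its particle to its successor. The particle that reaches $v_i$ is \emph{delivered} to $v_i$ and leaves the lane. All other particles stay in place.
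\end{enumerate}}}
\medskip

Each particle is \emph{marked} independently with probability $1/k$. The \emph{result} of sensor $x$ is the clock of the first marked particle delivered to it. If there is none, $x$ \emph{fails}, and its result is its own input. Only marked particles are actually stored and sent.

In step 3 we have $e\ge i-k$. Served sensors are at least $k$ positions apart, so the intervals $(e,i]$ of one lane are disjoint. Consequently, each sensor of $U$ always holds exactly one particle per lane, no particle is duplicated, and an emitter creates at most one particle per lane in a round. The motion of the particles does not depend on the marks.

\begin{claim}\label{cl:fail}
Each $x\in U$ fails with probability at most $1/4$.
\end{claim}

\begin{proof}
The orders are fixed in advance, so in each round $x$ is unserved with probability at most $(k-1)/(10k)$. By Markov's inequality, with probability at least $4/5$ it is served in at least $5k$ rounds. It then receives at least $5k$ distinct particles. All of them are unmarked with probability at most $e^{-5}$. Finally, $1/5+e^{-5}<1/4$.
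\end{proof}

Number the times within the procedure $r=0,\dots,10k$. Before its creation, regard a particle as located at its creator. For $x,y\in U$, let $D_x(r,y)$ indicate that the result of $x$ is a particle that is delivered after time $r$ and is located at $y$ at time $r$. Note that $\sum_yD_x(r,y)\le1$.

\begin{claim}\label{cl:spread}
For every assignment of colors, $\E[D_x(r,y)\mid\text{colors}]\le11/k$. Given the colors, the arrays $D_x$ and $D_{x'}$ are independent if $x$ and $x'$ have different colors.
\end{claim}

\begin{proof}
In the lane of $x$, the particles located at $y$ at time $r$ are the one that $y$ holds and those that $y$ creates later. Since $y\ne s$, it is an emitter with probability $1/k$ in each round. The expected number of these particles is therefore at most $1+10$. Each is marked with probability $1/k$, and a union bound proves the first assertion. For the second, given the colors, $D_x$ depends only on the residues and marks of the lane of $x$.
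\end{proof}

\subsection{One phase}

A \emph{phase of scale $k$} runs $32$ independent copies of $\Fetch(k)$ in parallel. Each sensor outputs the average of its $32$ results.

\begin{lemma}\label{lem:phase}
Fix the weight vector $\mu$ at the end of a phase of scale $k$. Let $\bar\mu_r$ be the weight vector at time $r$ of the phase. Then
\[
\E\|\bar\mu_r\|^2\le4\|\mu\|^2+\frac{24}k|\mu|^2\quad\text{for all }r,\qquad
\E\|\bar\mu_0\|^2\le\frac14\|\mu\|^2+\frac{24}k|\mu|^2 .
\]
\end{lemma}

\begin{proof}
Consider first a single copy, with weight vectors $\mu_r$. Put $\tau_r(y)=\sum_x\mu(x)D_x(r,y)$. The weight of a sensor that fails, or has already received its result, is at that sensor. Hence $\mu_r\le\mu+\tau_r$ entrywise.

Distinct sensors $x,x'$ have the same color with probability $1/(10k)$. By Claim~\ref{cl:spread},
\[
\E\sum_yD_x(r,y)D_{x'}(r,y)\le\frac1{10k}+\frac{11}k\le\frac{12}k .
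\]
Thus $\E\|\tau_r\|^2\le\|\mu\|^2+12|\mu|^2/k$, and so $\E\|\mu_r\|^2\le4\|\mu\|^2+24|\mu|^2/k$. By convexity, the same bound holds for the average $\bar\mu_r$.

At time $0$ nothing has been delivered, so Claim~\ref{cl:fail} gives $\E\mu_0\le\mu/4+\E\tau_0$. The vector $\E\tau_0$ has mass at most $|\mu|$ and entries at most $11|\mu|/k$. Therefore $\|\E\mu_0\|^2\le\|\mu\|^2/8+22|\mu|^2/k$. Since the copies are independent,
\[
\E\|\bar\mu_0\|^2\le\frac1{32}\E\|\mu_0\|^2+\|\E\mu_0\|^2\le\frac14\|\mu\|^2+\frac{24}k|\mu|^2 .\qedhere
\]
\end{proof}

\subsection{Combining the scales}

\begin{proof}[Proof of Theorem~\ref{thm:fetch}]
Use a cascade with $J=\lceil\log_2(96n)\rceil$, in which level $j$ runs phases of scale $2^j$. Thus $T_j=10\cdot2^j$.

Follow an opinion backwards, and call consecutive stages of levels $0,\dots,J$ a \emph{pass}. Condition on the weight vector that enters a pass, and let $M$ be its mass. Let $q_j$ be the expected squared norm of the weight vector that enters level $j$, with $q_{J+1}$ referring to the end of the pass. Storage does not change the vector. By Lemma~\ref{lem:phase},
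\[
q_0\le M^2,\qquad q_{j+1}\le q_j/4+24M^2/2^j,
\]
and induction gives $q_j\le96M^2/2^j$. By the same lemma, the expected squared norm is at most $408M^2/2^j$ throughout the stage of level $j$.

Let $\mu'$ and $\mu''$ be the weight vectors at times $r-1$ and $r$. The noise of round $r$ is
\[
Z_r=\sum_y\mu'(y)\xi_y(r)+\sum_yf_y\zeta_y ,
\]
where $0\le f_y\le\mu''(y)$ is the weight of the clocks that $y$ copied in that round. By Lemma~\ref{lem:line}, the two sums have conditional variances at most $\sigma^2\|\mu'\|^2$ and $6\nu^2\|\mu''\|^2$. A stage of level $j$ has fewer than $20\cdot2^j$ rounds. Hence the pass contributes $O(\sigma^2M^2\log n)$ to \eqref{eq:sum} through drift, and $O(\nu^2M^2\log n)$ through measurements.

The mass $M'$ that enters the next pass satisfies $\E M'^2\le nq_{J+1}\le M^2/2$. The contributions of the passes therefore decrease geometrically. The error is the sum of a drift term of variance $O(\sigma^2\log n)$ and a measurement term of variance $O(\nu^2\log n)$.

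To balance these terms, let $m=\lceil\nu/\sigma\rceil$. Run $m$ independent cascades, the $i$th acting only in rounds congruent to $i$ modulo $m$, and take the average of their opinions. Each cascade sees drift of variance at most $m\sigma^2$ per step. Its drift term, including the drift since its last step, has variance $O(m\sigma^2\log n)$. By convexity, so does the average of the drift terms. The measurement terms use disjoint rounds, so they are uncorrelated. The total variance is
\[
O\big((m\sigma^2+\nu^2/m)\log n\big)=O(\Gamma\log n).
\]

It remains to count words. Condition on all colors and residues. In $\Fetch(k)$, a sensor holds $10k$ particles and passes at most $10k$ to its successor in a round. Each is marked independently with probability $1/k$. Over one cascade, the number of marked particles held, or passed, is thus a sum of independent indicators with mean at most $320(J+1)$. A particle takes $O(1)$ words, and inputs, results and outputs take $O(J)$ more. Only one cascade communicates in a round. The claimed bounds follow from Lemma~\ref{lem:line}, the Chernoff bound, and a union bound over the sensors.
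\end{proof}

\section{Anonymous sensors}

We now prove Theorem~\ref{thm:flood}. Without the current graph we do not know how to keep simultaneous routes apart. We instead use routes that are disjoint in time.

\subsection{Flooding and smoothing}

Procedure $\Flood(k)$ lasts $k$ blocks and uses random priorities, as in \cite{Cohen}. Each sensor of $U$ draws a uniform priority in $(0,1)$ and attaches it to a copy of its current input clock. The source uses priority $0$. In each round, a sensor that observes smaller priorities than the one it holds adopts the smallest and copies the attached clock. Its \emph{result} is the clock it holds at the end. The \emph{origin} of the result is the sensor from which that clock started.

\begin{claim}\label{cl:origin}
For all $x,y\in U$, the result of $x$ has origin $y$ with probability at most $1/k$. If $k\ge n$, the origin is $s$.
\end{claim}

\begin{proof}
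Going back block by block, consider the set of sensors whose state can reach $x$ by the end of the flood. As long as it excludes $s$, one of its members observes a sensor outside it in the preceding block, so it grows. At the start of the flood it therefore contains $s$ or has more than $k$ members. The origin is its member of smallest priority.
\end{proof}

Level $j$ of the cascade has parameters $k_j$ and $R_j$. A phase runs $\Flood(k_j)$ for $R_j$ times in succession, so $T_j=Bk_jR_j$. Each sensor keeps a running average of its results, and outputs it at the end. This takes $O(1)$ words per level.

Call inputs, running averages and outputs \emph{resting} clocks. In the one-way algorithm they are simply stored. In the two-way algorithm they are \emph{smoothed} in every round, with lazy Metropolis weights \cite{XBL,Olshevsky}. That is, $a\in U$ gives weight
\[
w_{ab}=\frac1{2\max\{\deg a,\deg b\}}
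\]
to a copy of the corresponding clock of each neighbor $b$, and the remaining weight to its own clock. Neighbors learn each other's degrees in the first exchange of the round.

Let $P_r$ be the resulting $U\times U$ matrix in round $r$. In the one-way algorithm let $P_r=I$. In both cases $P_r$ is symmetric and nonnegative, with row sums at most $1$. Set $g(i)=1$ in the one-way case and $g(i)=(1+i/(12n))^{-1}$ in the two-way case, and let $H(T)=\sum_{i=0}^Tg(i)$. The following estimate uses Nash's method \cite{Nash} and is proved in Appendix~\ref{app:smooth}.

\begin{lemma}\label{lem:smooth}
If $\mu\ge0$ and $|\mu|\le1$, applying any $i$ of the matrices $P_r$ to $\mu$ gives a vector of squared norm at most $g(i)$. The measurement noise of one smoothing step, weighted by $\mu$, has variance at most $\nu^2\|\mu\|^2$.
\end{lemma}

\subsection{The variance of the cascade}

\begin{lemma}\label{lem:flood}
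If $T_0\le\dots\le T_J$ and $k_J\ge n$, every opinion has variance at most a constant times
\[
(\sigma^2+\nu^2)\left(T_0+\sum_{j=0}^J\frac{T_j}{R_j^2}+\sum_{j=0}^{J-1}\Big(\frac{H(3T_{j+1})}{R_j}+\frac{T_{j+1}}{k_j}\Big)\right).
\]
\end{lemma}

\begin{proof}
Follow the opinion of $a$ at time $t$ backwards. By Claim~\ref{cl:origin}, no weight survives a phase of level $J$. We therefore need only one stage of each level. The \emph{continuation} of a vector $\mu$ from time $t'$ to time $r\le t'$ is $P_{r+1}\cdots P_{t'}\mu$.

Consider the phase of level $j$, and let $t_i$ be the starting time of its $i$th flood. Continue the weight vector from the end of the phase to the end of that flood. Then move the weight of each sensor to the origin of its result, discarding weight moved to $s$. Let $\lambda_i(r)$ be the continuation of this vector from $t_i$ to $r$, and let $\lambda_i(r)=0$ for $r>t_i$. Put
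\[
\pi_j(r)=\frac1{R_j}\sum_{i=1}^{R_j}\lambda_i(r).
\]
Let $\pi_{-1}(r)$ be the continuation of the unit vector at $a$ from $t$ to $r$. Note that $\pi_J=0$.

In round $r$ of the stage of level $j$, the weight has three parts. The part on outputs or running averages is entrywise at most $\pi_{j-1}(r)$. The part on inputs is $\pi_j(r)$. During the phase, the clocks of the current flood also have weight, of total mass at most $1/R_j$. Each of those clocks incurs one drift increment and at most one measurement error in the round. Since $P_r$ does not increase norms, Lemma~\ref{lem:smooth} and the triangle inequality give
\begin{equation}\label{eq:round}
\E Z_r^2=O(\sigma^2+\nu^2)\cdot\big(\E\|\pi_{j-1}(r)\|^2+\E\|\pi_j(r)\|^2+R_j^{-2}\big).
\end{equation}

Condition on the weight vector at the end of the phase. The vectors $\lambda_i(r)$ are then independent and have mass at most $1$. By Claim~\ref{cl:origin}, the entries of $\E\lambda_i(t_i)$ are at most $1/k_j$, and continuation preserves this bound. Hence $\E\langle\lambda_i(r),\lambda_{i'}(r)\rangle\le1/k_j$ for $i\ne i'$. Using Lemma~\ref{lem:smooth} for the diagonal terms,
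\[
\E\|\pi_j(r)\|^2\le\frac1{k_j}+\frac1{R_j^2}\sum_{i:\,t_i\ge r}g(t_i-r).
\]
For $j<J$, the vector $\pi_j$ contributes to \eqref{eq:round} only during the phase of level $j$ and the stage of level $j+1$. These span at most $3T_{j+1}$ rounds. Over them, the last bound sums to at most $3T_{j+1}/k_j+H(3T_{j+1})/R_j$. The vector $\pi_{-1}$ contributes at most $2T_0$, and the terms $R_j^{-2}$ at most $2T_j/R_j^2$. Substituting in \eqref{eq:sum} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flood}]
For the first part, let $J=1+\lfloor\frac23\log_2n\rfloor$. Take $k_j=R_j=2^j$ for $j<J$, and $k_J=n$, $R_J=\lceil n^{1/3}\rceil$. The phase lengths are nondecreasing, and $H(T)=T+1$. We have $T_j/R_j^2=B$ for $j<J$, and $T_J/R_J^2\le Bn^{2/3}$. The $j$th term of the last sum in Lemma~\ref{lem:flood} is $O(T_{j+1}/2^j)$. This is $O(B2^j)$ for $j<J-1$, and $O(Bn^{2/3})$ for $j=J-1$. The total is $O(Bn^{2/3})$.

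For the second part, let $J=\lceil\log_2n\rceil$, $k_j=2^j$ and $R_j=\lceil\sqrt n\rceil$. Then $T_0+\sum_jT_j/R_j^2=O(\sqrt n)$. Also $T_{j+1}/k_j=O(\sqrt n)$ and $H(3T_{j+1})=O(n\log n)$. Summing over the levels gives $O(\sqrt n\log^2n)$.
\end{proof}

\section{Conclusion}

Under independent random drift and measurement errors, an oblivious adversary that keeps the network rooted can force only logarithmic variance. Up to a constant, it can do no more harm than by arranging the sensors in a fixed line. In connected two-way networks, weighted averaging with short messages attains this bound if sensors know the current graph and share random bits.

The main question left open is whether polylogarithmic variance is possible with polylogarithmic messages and no knowledge of the topology. Theorem~\ref{thm:flood} gives polynomial upper bounds, and we have no lower bound beyond Theorem~\ref{thm:lower}. Our bounds also rely on the independence of the drift. They do not cover persistent frequency errors, drift common to many sensors, or an adversary that sees the noise or the coins.

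\appendix

\section{Proof of Lemma~\ref{lem:res}}\label{app:res}

Let $\omega_e$ be the drift increment or measurement error of edge $e$. Let $\tilde d_e$ be the measurement if $e$ is a link, and $0$ otherwise. The function $h$ is a potential, and $\nabla_eh=\omega_e-\tilde d_e$ on every edge.

For a unit flow $f$ from $(a,t)$ to the ground, $h_a(t)=\sum_ef_e\nabla_eh$. The correction $\sum_ef_e\tilde d_e$ thus leaves the error $\sum_ef_e\omega_e$. This has mean zero and variance $\sum_e\varrho_ef_e^2$. Thomson's principle gives the first assertion.

For the second, fix the coins and assume that the error $X=X(\omega)$ has a finite second moment. Let $\phi$ be a potential with $\phi(a,t)=1$, and let $v=(\nabla_e\phi)_e$. Replacing $\omega$ by $\omega+\theta v$ adds $\theta\phi$ to $h$ and changes no measurement in $F$. Hence $X(\omega+\theta v)=X(\omega)+\theta$.

Let $p$ be the joint density of $\omega$, and let $S=\partial_vp/p$. The scores of the coordinates are independent and have mean zero, so $\E S^2\le\Delta_0\cE(\phi)$. Both $Xp$ and $\partial_v(Xp)=p+XSp$ are integrable. Integrating along lines parallel to $v$ gives $\E[XS]=-1$. By the Cauchy--Schwarz inequality, $\E X^2\ge1/(\Delta_0\cE(\phi))$. It remains to optimize over $\phi$ and average over the coins. \qed

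\section{Proof of Lemma~\ref{lem:line}}\label{app:line}

Take a depth-first tour of a spanning tree rooted at $s$. List each vertex of even depth at its first visit, and each vertex of odd depth at its last visit.

A step up from an odd vertex immediately follows a listing. A step down to an even vertex immediately precedes one. All other steps go from an even vertex to an odd vertex, so no two of them are consecutive. Consecutive listings are therefore at most three steps apart. Clocks are relayed along these steps, one exchange per step.

The tour uses each tree edge once in each direction. Each $\zeta_y$ is a signed sum of at most three measurement errors, and each error occurs at most twice in total. Using $(x+x')^2\le2x^2+2x'^2$ on each edge gives $\var(\sum_yf_y\zeta_y)\le2\cdot3\,\nu^2\|f\|^2$. \qed

\section{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}

Only the two-way case needs proof. Write $P=P_r$ and set $\mu(s)=0$. The diagonal entries of $P$ are at least $1/2$, so $0\preceq P\preceq I$. Also,
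\[
\mu^{\mathsf T}(I-P)\mu=\sum_{\{a,b\}\in G_r}w_{ab}(\mu(a)-\mu(b))^2 .
\]
The weighted measurement noise is $\sum_{\{a,b\}}w_{ab}(\mu(a)-\mu(b))\eta_{ab}$. Since $w_{ab}\le1$, its variance is at most $\nu^2\mu^{\mathsf T}(I-P)\mu\le\nu^2\|\mu\|^2$.

Let $q=\|\mu\|^2\le1$. Since $|\mu|\le1$, some entry of $\mu$ is at least $q$. Take a shortest path from that sensor to $s$. Every sensor is adjacent to at most three vertices of the path. The degrees along it therefore sum to at most $3n$, and the values $1/w_{ab}$ sum to at most $12n$. By the Cauchy--Schwarz inequality, $\mu^{\mathsf T}(I-P)\mu\ge q^2/(12n)$. Hence
\[
\|P\mu\|^2\le\mu^{\mathsf T}P\mu\le q-\frac{q^2}{12n}.
\]
As long as the vector is nonzero, each step increases the reciprocal of its squared norm by at least $1/(12n)$. This gives the bound $g(i)$. \qed

\end{document}
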